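# Strong Order Zero for the Time Discretization of Consensus-Based Optimization on Bounded Multimodal Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus-based optimization (CBO) algorithm is the Euler–Maruyama scheme for a system of $N$ stochastic differential equations (SDEs). Bonandin, Riedl and Veneruso proved that, given enough moments, its mean square distance from the mean-field limit is $O(\Delta t+N^{-1})$. One expects its mean square distance from the $N$-particle SDE to be $O(\Delta t)$. We show that this is false and determine the correct remainder, up to a constant in the exponent.

Let the objective be bounded and Lipschitz. Outside a ball, let it be smooth with bounded derivatives and have a relatively dense set of uniformly nondegenerate critical points. The Ackley function is an example. Let the initial law have a density and at most log-normal tails. Then every method that evaluates the Brownian motion at $K$ times, even adaptively, has mean error at least $\exp(-C\log^2(N\log K))$. The Euler–Maruyama scheme with $K$ steps has mean square error at most $C/K+C\exp(-c\log^2(N\log K))$. Both bounds hold for every $N\ge2$, in every dimension, for all positive hyperparameters, and for isotropic and anisotropic noise.

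For fixed $N$ the strong order is therefore zero. It stays zero when iterated integrals of any fixed length are available. The Euler–Maruyama scheme has a positive order exactly when $\log N\gtrsim\sqrt{\log K}$. We prove analogous bounds for initial densities with polynomial tails.

**Keywords:** consensus-based optimization, Euler–Maruyama, strong approximation, lower error bounds, adaptive methods

**AMS subject classifications:** 65C30, 65C35, 60H10, 90C26, 90C56

## 1 Introduction

Consensus-based optimization [17] searches for a global minimizer of $\mathcal E:\mathbb R^d\to\mathbb R$ using only function values. Its $N$ particles drift toward a weighted average of their positions and explore with a noise proportional to their distance from it. For $x=(x^1,\dots,x^N)\in\mathbb R^{Nd}$, this consensus point is

$$
m(x)=\sum_{i=1}^Nw_i(x)x^i,\qquad w_i(x)=\frac{e^{-\alpha\mathcal E(x^i)}}{\sum_je^{-\alpha\mathcal E(x^j)}}.
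$$

With $\xi^i(x)=x^i-m(x)$, the dynamics reads

$$
dX^i_t=-\lambda\,\xi^i(X_t)\,dt+\sigma D(\xi^i(X_t))\,dW^i_t. \tag{1.1}
$$

Here $\alpha,\lambda,\sigma>0$, the $W^i$ are independent Brownian motions in $\mathbb R^d$, and the $X_0^i$ are independent samples from a law $\rho_0$. The noise is either isotropic, $D(y)=|y|I_d$, or anisotropic [3], $D(y)=\operatorname{diag}(y)$. The CBO algorithm starts at $\widehat X_0=X_0$ and makes $K$ steps of size $\Delta t=T/K$:

$$
\widehat X^i_{(k+1)\Delta t}=\widehat X^i_{k\Delta t}-\lambda\,\xi^i(\widehat X_{k\Delta t})\Delta t+\sigma D(\xi^i(\widehat X_{k\Delta t}))\big(W^i_{(k+1)\Delta t}-W^i_{k\Delta t}\big). \tag{1.2}
$$

The coefficients grow linearly, but in general they are only locally Lipschitz. Bonandin, Riedl and Veneruso [2] avoid this difficulty by comparing (1.2) directly with the mean-field process $\overline X$. If $\rho_0$ has $q\ge4$ moments, their Theorem 2.4 gives

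$$
\mathbb E\big|\widehat X^1_T-\overline X^1_T\big|^2\le C_{\rm NA}\Delta t+C_{\rm MFA}N^{-\min\{1,(q-2)/4\}}. \tag{1.3}
$$

Their global convergence theorem rests on this estimate. Its proof discards an event on which the swarm is widely spread, at a cost that is small only for large $N$.

### 1.1 Contributions and main result

The natural improvement of (1.3) would separate the two errors by proving $\mathbb E|\widehat X^1_T-X^1_T|^2\le C\Delta t$. We determine how far one can go in this direction, with (1.2) or with other methods.

A *method of depth $r$ and cost $K$* knows $\mathcal E$, the hyperparameters and $X_0$, and may use independent randomness. It chooses times $s\in[0,T]$ one after another, in any order. At each one it observes all iterated Stratonovich integrals of $(t,W_t)$ over $[0,s]$ of length at most $r$. It stops after at most $K$ observations on average and returns a vector $Y\in\mathbb R^d$. All its decisions are measurable functions of what it has seen.

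Depth one means observing $W_s\in\mathbb R^{Nd}$, and includes (1.2). Depth two includes the Milstein scheme with exact Lévy areas. Every Itô–Taylor scheme has finite depth.

Assumption 2.2 below distinguishes light tails (L), such as Gaussian or uniform initial laws, from polynomial tails (H). For $u>1$ put

$$
\Psi_c(u)=\begin{cases}\exp(-c\log^2u)&\text{in case (L)},\\ u^{-c}&\text{in case (H)}.\end{cases}
$$

**Theorem 1.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $d\ge1$ and $\alpha,\lambda,\sigma,T>0$, and take either type of noise. There are $c,C>0$ such that the following holds for all $N\ge2$ and $K\ge3$.*

*(i) Every method of depth one and cost $K$ satisfies*

$$
\mathbb E|Y-X^1_T|\ge\Psi_C(N\log K). \tag{1.4}
$$

*(ii) The algorithm (1.2) satisfies*

$$
\mathbb E\max_{k\le K}\big|\widehat X^1_{k\Delta t}-X^1_{k\Delta t}\big|^2\le C\Delta t+C\,\Psi_c(N\log K). \tag{1.5}
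$$

*(iii) Inequality (1.4) also holds for methods of any depth $r\ge2$, with a constant that depends in addition on $N$ and $r$.*

**Corollary 1.2.** *Under the assumptions of Theorem 1.1, the following holds.*

*(a) Fix $N\ge2$. No sequence of methods of bounded depth has mean error $O(K^{-\gamma})$ for any $\gamma>0$. As $K\to\infty$, the mean square error $\mathrm{err}$ of (1.2) at time $T$ satisfies*

$$
\log(1/\mathrm{err})\asymp(\log\log K)^2\ \text{ in case (L)},\qquad \log(1/\mathrm{err})\asymp\log\log K\ \text{ in case (H)}.
$$

*(b) Let $N=N_K$ in case (L). Then $\mathrm{err}=O(K^{-\gamma})$ for some $\gamma>0$ if and only if*

$$
\liminf_{K\to\infty}\frac{\log N_K}{\sqrt{\log K}}>0.
$$

*If this limit inferior is large enough, then $\mathrm{err}=O(\Delta t)$. In case (H), the same holds with $\log K$ in place of $\sqrt{\log K}$.*

The classical discretization rate is thus an effect of having many particles. These statements concern the distance to (1.1), not to the minimizer, and are consistent with (1.3). They compare with earlier work as follows.

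- Combining (1.3) with the mean-field estimate of Gerber, Hoffmann and Vaes [7] bounds the mean square discretization error by $C\Delta t+CN^{-1}$, given enough moments. For light tails, (1.5) replaces $N^{-1}$ by a remainder that decays faster than every power of $N$ and also vanishes as $\Delta t\to0$. By (1.4), wherever this remainder matters, only its constants can be improved.

- Kalise, Sharma and Tretyakov [11] prove mean square convergence of the Euler scheme, uniformly in $N$ and without a rate, for quadratically growing objectives. Fornasier, Klock and Riedl [5, Theorem 3.8] obtain a polynomial discretization rate outside an event of prescribed probability. Theorem 1.1 shows that such an exceptional event cannot be removed in general. Likewise, the higher order noted for the Milstein scheme in [2, Remark 2.6] has no counterpart at fixed $N$.

- SDEs with smooth coefficients and no polynomial rate were constructed in [8] for the Euler scheme, in [10] for all nonadaptive methods, and in [18, 19] for adaptive methods. The closest example is that of Müller-Gronbach and Yaroslavtseva [14], whose coefficients have linearly growing derivatives. There the solution has only finitely many moments, and adaptivity restores a polynomial rate. All these equations were designed as counterexamples. Our bound applies to an existing model on a standard benchmark, covers adaptivity and iterated integrals, and at depth one is quantitative in $N$.

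### 1.2 Organization

Section 2 states the assumptions and derives Theorem 1.1 from a sensitivity estimate, Theorem 2.4. Section 3 proves that estimate, and Section 4 concludes. The appendices contain three standard tools and a list of constants.

### 1.3 Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, $B_\ell(x)$ for closed balls, $\|x\|=|x|/\sqrt N$ for $x\in\mathbb R^{Nd}$, and $\|\cdot\|_p$ for the $L^p(\Omega)$ norm. The indices $a,b$ run over the $Nd$ coordinates $(i,k)$, and $\nabla_j$ is the gradient in $x^j$. We abbreviate (1.1) as

$$
dX=F(X)\,dt+\Sigma(X)\,dW,
$$

where $\Sigma$ is diagonal with entries $\Sigma_b$. With $\Theta=e^{\alpha(\sup\mathcal E-\inf\mathcal E)}$,

$$
\frac1{\Theta N}\le w_i\le\frac\Theta N,\qquad 1-w_i\ge\frac1{2\Theta}. \tag{1.6}
$$

Constants $c,C$ may change from one occurrence to the next. They may depend on $\mathcal E,\rho_0,d,\alpha,\lambda,\sigma,T$, but never on $K$ or on the scale $R$ introduced below. They depend on $N$ and $r$ only when we treat depth $r\ge2$. Since $N\ge2$, a factor $N^C$ absorbs multiplicative constants.

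## 2 Discussion of the main result

### 2.1 Assumptions

**Assumption 2.1.** The objective satisfies the following conditions.

- **A1.** $\mathcal E$ is bounded and Lipschitz.
- **A2.** For some $\ell_0>0$, $\mathcal E$ is smooth on $\{|y|>\ell_0\}$, with bounded derivatives of each order there.
- **A3.** There are $\ell_1,\mu>0$ and a set $\mathcal Z\subset\{|y|>\ell_0+1\}$ meeting every ball of radius $\ell_1$, such that $\nabla\mathcal E(z)=0$ and $|\nabla^2\mathcal E(z)u|\ge\mu|u|$ for all $z\in\mathcal Z$ and $u\in\mathbb R^d$.

**Assumption 2.2.** The law $\rho_0$ has a density and satisfies one of the following conditions.

- **(L)** For some $C_0$, we have $\int|y|^p\,d\rho_0\le e^{C_0p^2}$ for all $p\ge2$.
- **(H)** $\rho_0$ has a finite fourth moment, and its density is at least $c_0(1+|y|)^{-q_0}$ for some $c_0,q_0>0$.

**Remark 2.3.** Consider the Ackley function

$$
\mathcal E(y)=20\big(1-e^{-0.2|y|/\sqrt d}\big)+\Big(e-\exp\Big(\frac1d\sum_k\cos2\pi y_k\Big)\Big).
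$$

It satisfies A1 and A2. The second summand is periodic, with nondegenerate minima on $\mathbb Z^d$, and the derivatives of the first tend to zero at infinity. The implicit function theorem gives A3. Since $\mathcal E(0)=0$ and the second summand is nonnegative, $\mathcal E$ also satisfies all assumptions made on the objective in [2].

### 2.2 Proof of the main result, Theorem 1.1

The upper bound refines the localization used in [2, 7]. For the lower bound, we change the noise on an interval that the method is unlikely to inspect. This is the coupling-of-noise approach of [10, 15].

Fix $r\ge1$, $h>0$ and $t\le T-h$. Let $W^{(t)}$ have the same increments as $W$ outside $[t,t+h]$. On that interval, replace the increment path by a conditionally independent copy, given its iterated integrals of length at most $r$, including those involving time. For $r=1$, this resamples the Brownian bridge.

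Then $W^{(t)}$ is a Brownian motion. By Chen's identity [6, Chapter 7], almost surely $W$ and $W^{(t)}$ yield the same observations of depth $r$ at all times outside $(t,t+h)$. Let $X^{(t)}$ solve (1.1) with initial value $X_0$ and noise $W^{(t)}$.

**Theorem 2.4.** *Under the assumptions of Theorem 1.1, there are $C_*,C$ such that, for $R\ge N^{C_*}$ and $h=\exp(-R^{1/8})$,*

$$
\int_0^{T-h}\mathbb E\big|X^1_T-X^{(t),1}_T\big|\,dt\ge\Psi_C(R).
$$

*For $r=1$, the constants are independent of $N$.*

*Proof of Theorem 1.1 (i) and (iii).* Let $Y^{(t)}$ be the output of the method when it is run on $W^{(t)}$ with the same auxiliary randomness. Let $\Omega_t$ be the event that the run on $W$ makes an observation in $(t,t+h)$. Outside $\Omega_t$ we have $Y^{(t)}=Y$. The pairs $(X_T,Y)$ and $(X_T^{(t)},Y^{(t)})$ have the same law. The Cauchy–Schwarz inequality and Lemma A.1 therefore give

$$
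2\,\mathbb E|Y-X^1_T|\ge\mathbb E\big|X^1_T-X_T^{(t),1}\big|-C\,\mathbb P(\Omega_t)^{1/2}.
$$

Each observation lies in $(t,t+h)$ for a set of $t$ of measure at most $h$. Hence $\int\mathbb P(\Omega_t)\,dt\le Kh$, and

$$
2T\,\mathbb E|Y-X^1_T|\ge\Psi_C(R)-C\sqrt{Kh}.
$$

Take $R=(N\log K)^{C'}$ with $C'\ge\max\{C_*,16\}$. Then $Kh\le h^{1/2}$. Since $N\log K>2$, a large $C'$ makes $R$ exceed any given constant, so that $Ch^{1/4}\le\frac12\Psi_C(R)$. This proves (1.4). ∎

*Proof of Theorem 1.1 (ii).* Extend $\widehat X$ to continuous time by freezing the coefficients at the last grid point $\underline s\le s$. Let $b_p$ be the moment bound of Lemma A.1. For $M\ge1$, put $\zeta=\inf\{t:\|X_t\|^2\ge M\}$. For $s<\zeta$, that lemma gives

$$
|\xi^i(X_s)-\xi^i(\widehat X_{\underline s})|^2\le2|X^i_s-\widehat X^i_{\underline s}|^2+CM\|X_s-\widehat X_{\underline s}\|^2.
$$

Moreover, $\mathbb E|\widehat X^i_s-\widehat X^i_{\underline s}|^2\le C\Delta t$. We use exchangeability and the Doob and Grönwall inequalities up to $\zeta$, and Cauchy–Schwarz on $\{\zeta\le T\}$, to obtain

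$$
\mathbb E\sup_{t\le T}|X^1_t-\widehat X^1_t|^2\le e^{CM}\Delta t+Cb_4^2\,\mathbb P(\zeta\le T)^{1/2}. \tag{2.1}
$$

By Itô's formula,

$$
\|X_t\|^2\le\|X_0\|^2+C\int_0^t\|X_s\|^2ds+\mathcal M_t,\qquad\langle\mathcal M\rangle_T\le\frac C{N^2}\sum_i\int_0^T|X^i_s|^4ds,
$$

for a martingale $\mathcal M$. Grönwall's inequality gives $\sup_{t\le T}\|X_t\|^2\le C(1+\Xi)$, where

$$
\Xi=\big|\|X_0\|^2-\mathbb E\|X_0\|^2\big|+\sup_{t\le T}|\mathcal M_t|.
$$

For $p\ge4$, the Marcinkiewicz–Zygmund and Burkholder–Davis–Gundy inequalities yield $\|\Xi\|_{p/2}\le C\sqrt{p/N}\,b_p^2$. So there is a constant $M_0\ge1$ such that

$$
\mathbb P(\zeta\le T)\le\Big(\frac{C\sqrt p\,b_p^2}{M\sqrt N}\Big)^{p/2}\qquad\text{for }M\ge M_0. \tag{2.2}
$$

Put $u=N\log K$. If $N\ge\log K$, take $M=M_0$. Otherwise take $M=M_0+\sqrt{\log K}$, for which $e^{CM}\Delta t\le CK^{-1/2}\le Ce^{-\sqrt u/2}$. In both cases the first term of (2.1) is bounded as required, and $M\sqrt N\ge u^{1/4}$.

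In case (H), use (2.2) with $p=4$. In case (L), we have $C\sqrt p\,b_p^2\le e^{C'p}$. The choice $p=\log u/(8C')$ bounds (2.2) by $u^{-p/16}$. If this $p$ is less than $4$, then $u$ is bounded and (1.5) follows from the moment bounds alone. ∎

Corollary 1.2 follows by comparing (1.5) with the square of (1.4), and by using part (iii) for higher depth.

## 3 Proof of Theorem 2.4

We first move one particle a distance $R$ away from the others (Lemmas 3.1 and 3.2). The oscillating weights then give $\Sigma$ derivatives of order $R$, up to powers of $N$ (Lemma 3.3). At many times, resampling the noise separates the two solutions by a power of $h$ (Lemmas 3.4 and 3.5). The main step shows that this separation grows to $N^{-C}$ within time $R^{-3/2}$, and then persists in mean (Lemmas 3.6 and 3.7).

The exponent $C_*$ is chosen last. Thus every quantity of the form $N^CR^{-c}$ or $R^Ch^c$ that occurs may be assumed as small as needed.

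Let $m_2=\int|y|^2d\rho_0$. Since $\rho_0$ has a density, there is $a_0\in(0,\frac12]$ such that

$$
\mathbb P\Big(2a_0\le|X^1_{0,k}-z_k|\le\frac1{2a_0}\ \text{ for all }k\Big)\ge\frac12\qquad\text{whenever }|z|\le\Theta\sqrt{2m_2}. \tag{3.1}
$$

Put $\varepsilon=a_0/(16\Theta)$. Let $\mathcal T$ be the set of configurations $x$ for which some $z\in\mathbb R^d$ satisfies

$$
a_0R\le|x^1_k-z_k|\le R/a_0\ \text{ for all }k,\qquad|x^j-z|\le\varepsilon R/N\ \text{ for all }j\ge2.
$$

If $m'$ denotes the consensus point of $x^2,\dots,x^N$, then

$$
\xi^1=(1-w_1)(x^1-m'),\qquad\xi^j=(x^j-m')-w_1(x^1-m'). \tag{3.2}
$$

**Lemma 3.1.** *There is a constant $\theta>0$ such that the $\varepsilon R/N$-neighborhood of $\mathcal T$ lies in*

$$
\mathcal D=\big\{x:\ \theta R/N\le|\xi^i|\le R/\theta\ \text{ and }\ |\xi^i_k|\ge\theta|\xi^i|\ \text{ for all }i,k\big\}.
$$

*Proof.* In this neighborhood, $|x^j-m'|\le4\varepsilon R/N$ for $j\ge2$, and $a_0R/2\le|x^1_k-m'_k|\le2R/a_0$. By (1.6), $w_1|x^1_k-m'_k|\ge8\varepsilon R/N$. Hence (3.2) gives $|\xi^1_k|\asymp R$ and $|\xi^j_k|\asymp R/N$ for all $k$ and all $j\ge2$. ∎

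**Lemma 3.2.** *There is $t_0\le T/2$ with $\mathbb P(X_{t_0}\in\mathcal T)\ge\Psi_C(R)$.*

*Proof.* In case (H), take $t_0=0$ and $z=0$. We have $X_0^1\in[R,2R]^d$ with probability at least $R^{-C}$. Independently, all other particles lie in $B_{\varepsilon R/N}(0)$ with probability at least $1-CN^3R^{-2}\ge\frac12$.

In case (L), put $t_0=T/2$ and $\beta=(\log R)/t_0$. With probability at least $\frac14$, the initial configuration $x$ satisfies $\sum_{j\ge2}|x^j|^2\le2m_2(N-1)$ and the event in (3.1) holds with $z=m'(x)$. Condition on such an $x$. Define the deviations and their envelopes by

$$
\begin{aligned}
Z^1_t&=X^1_t-z-e^{\beta t}(x^1-z),&\phi_1(t)&=e^{\beta t},\\
Z^j_t&=X^j_t-x^j,&\phi_j(t)&=(1+|x^j|)e^{\beta t/2}+e^{\beta t}/N\qquad(j\ge2).
\end{aligned}
$$

Let $\zeta$ be the first time at which $|Z^i_t|=\varepsilon'\phi_i(t)$ for some $i$. Before $\zeta$, Lemma A.1, applied to the last $N-1$ particles, gives

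$$
|m'(X_t)-z|\le C\varepsilon'\big(e^{\beta t/2}+e^{\beta t}/N\big).
$$

Fix the constant $\varepsilon'\le\varepsilon/2$ so small that $a_0e^{\beta t}\le|X^1_{t,k}-m'_k(X_t)|\le e^{\beta t}/a_0$ before $\zeta$. By (3.2), up to that time,

$$
|\xi^i(X_t)|\le C\phi_i(t)\ \text{ for all }i,\qquad|\xi^1_k(X_t)|\ge ce^{\beta t}\ \text{ for all }k.
$$

Consequently, the control

$$
u_t=\mathbf 1_{t<\zeta}\big(\sigma D(\xi^1(X_t))\big)^{-1}\beta e^{\beta t}(x^1-z)
$$

satisfies $|u_t|\le C\beta$. Let $\mathbb Q$ be the Girsanov measure under which $W^1-\int u\,dt$ and $W^2,\dots,W^N$ are independent Brownian motions on $[0,t_0]$. Under $\mathbb Q$ and before $\zeta$, the drift and diffusion coefficients of $Z^i$ are bounded by $C\phi_i$.

Since $\phi_i(s)\le e^{-\beta(t-s)/2}\phi_i(t)$ for $s\le t$, the accumulated drift is at most $C\phi_i(t)/\beta\le\varepsilon'\phi_i(t)/2$. The quadratic variation is at most $C\phi_i(t)^2/\beta$. On an interval of length $1/\beta$, each $\phi_i$ grows by a factor of at most $e$. Applying the exponential martingale inequality for each such interval, particle and coordinate gives

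$$
\mathbb Q(\zeta\le t_0)\le CN(1+\beta t_0)e^{-c\beta}\le\tfrac12.
$$

On $\{\zeta>t_0\}$ we have $|X^j_{t_0}-z|\le C\sqrt{NR}+\varepsilon'R/N\le\varepsilon R/N$ for $j\ge2$, and $|Z^1_{t_0}|\le\varepsilon'R$. Thus $X_{t_0}\in\mathcal T$. Finally,

$$
\tfrac14\le\mathbb Q(\zeta>t_0)^2\le\mathbb P(\zeta>t_0)\,\mathbb E\big[(d\mathbb Q/d\mathbb P)^2\big]\le\mathbb P(\zeta>t_0)\,e^{C\log^2R}.\qquad∎
$$

Let $\mathcal D_*=\{x\in\mathcal D:\ |x^i|>\ell_0\text{ for all }i\}$. We have $\xi^i=\sum_jw_j(x^i-x^j)$, and $|x^i-x^j|\le2R/\theta$ on $\mathcal D$. Together with A2 and $|\xi^i|\ge\theta R/N$, this gives, for each fixed $k\ge0$,

$$
|\nabla^kw_i|\le N^C,\qquad|\nabla^k\xi^i|+|\nabla^kF|+|\nabla^k\Sigma|\le N^CR\qquad\text{on }\mathcal D_*. \tag{3.3}
$$

For $k=0$ these bounds hold on all of $\mathcal D$.

Write $s_i=\Sigma_{(i,1)}=\nu(\xi^i)$, where $\nu(y)=\sigma|y|$ for isotropic noise and $\nu(y)=\sigma y_1$ for anisotropic noise. For small $\varrho>0$, let $\mathcal A\subset\mathbb R^d$ be the open $\varrho$-neighborhood of the translate $\mathcal Z+2\varrho e_1$. By A2 and A3,

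$$
\mu\varrho/2\le|\nabla\mathcal E|\le C\varrho,\qquad|\nabla^2\mathcal E\,u|\ge\mu|u|/2\qquad\text{on }\mathcal A. \tag{3.4}
$$

**Lemma 3.3.** *One can choose $\varrho=N^{-C}$ so that the following holds for $x\in\mathcal D_*$.*

*(a) If $x^j\in\mathcal A$, and $v\in\mathbb R^{Nd}$ is a unit vector with $|v^j|^2\ge1/(2N)$, then $|\partial_v\nabla_js_j(x)|\ge N^{-C}R$.*

*(b) If $x^1\in\mathcal A$, then $|\partial_a\Sigma_b(x)|\ge N^{-C}R$ for some $a\ne b$.*

*Proof.* The derivative of $m$ with respect to $x^j$ in direction $u$ is $w_ju-\alpha w_j(\nabla\mathcal E(x^j)\cdot u)\xi^j$. Therefore

$$
\nabla_js_i=(\mathbf 1_{i=j}-w_j)\nabla\nu(\xi^i)+\alpha w_j\big(\nabla\nu(\xi^i)\cdot\xi^j\big)\nabla\mathcal E(x^j). \tag{3.5}
$$

(a) Since $\nabla\nu(y)\cdot y=\nu(y)$,

$$
\partial_v\nabla_js_j=\alpha w_js_j\nabla^2\mathcal E(x^j)v^j+\alpha\,\partial_v(w_js_j)\nabla\mathcal E(x^j)+\partial_v\big[(1-w_j)\nabla\nu(\xi^j)\big].
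$$

By (3.3) and (3.4), the first term has norm at least $N^{-C}R$ and the second at most $\varrho N^CR$, with exponents independent of $\varrho$. The third is at most $N^C$, because $|\nabla^2\nu(\xi^j)|\le CN/R$. Choose $\varrho$ so that the second term is at most a quarter of the first.

(b) From $\sum_iw_i\xi^i=0$ we get $\sum_{i\ge2}w_i\,\xi^i\cdot\xi^1=-w_1|\xi^1|^2$. Thus some $i\ge2$ satisfies $|\xi^i\cdot\xi^1|\ge w_1|\xi^1|^2$. For isotropic noise this gives $|\nabla\nu(\xi^i)\cdot\xi^1|\ge N^{-C}R$. For anisotropic noise, the last inequality follows directly from the definition of $\mathcal D$. Now apply (3.5) with $j=1$, and (3.4). ∎

Fix this $\varrho$, and put $\mathcal L_0=\frac12\sum_b\Sigma_b^2\partial_{x_b}^2$. On $\mathcal D$, the matrix $A=\sigma^2D(\xi^j)^2$ satisfies $A\ge\theta^2(\operatorname{tr}A)I_d$ and $\operatorname{tr}A\ge N^{-C}R^2$. Lemma A.2 therefore provides $\psi:\mathbb R^d\to\mathbb R$ with $\|\psi\|_{C^2}\le N^C$ and

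$$
\mathcal L_0[\psi(x^j)]\ge N^{-C}R^2-N^CR^2\,\mathbf 1_{\mathcal A}(x^j)\qquad\text{on }\mathcal D. \tag{3.6}
$$

Let $V_a=\Sigma_a\partial_a$ be the diffusion vector fields. Define

$$
\mathcal U=\{x:B_{2\sqrt R}(x)\subset\mathcal D_*\},\qquad\mathcal G=\big\{x\in\mathcal U:\ |V_a^r\Sigma_b(x)|\ge1\text{ for some }a\ne b\big\}.
$$

**Lemma 3.4.** *If $X$ starts at $x\in\mathcal T$, then $\int_0^{T/4}\mathbb P(X_t\in\mathcal G)\,dt\ge N^{-C}$.*

*Proof.* Let $\zeta$ be the minimum of a time $\tau_0$ and the exit time from $B_{\varepsilon R/(2N)}(x)$. By Lemma 3.1, the coefficients are bounded by $N^CR$ on this ball. So we can choose $\tau_0=N^{-C}\le T/4$ with $\mathbb E\zeta\ge\tau_0/2$.

Before $\zeta$, the event $X_t\notin\mathcal U$ forces $|X^i_{t,1}|\le3\sqrt R$ for some $i$. Take a convex $\varphi\in C^2(\mathbb R)$ with $\varphi''\ge1$ on $[-3\sqrt R,3\sqrt R]$ and $|\varphi'|\le4\sqrt R$. Itô's formula for $\varphi(X^i_{t,1})$ gives

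$$
N^{-C}R^2\,\mathbb E\int_0^\zeta\mathbf 1\{|X^i_{t,1}|\le3\sqrt R\}\,dt\le N^CR^{3/2}.
$$

Summing over $i$ yields

$$
\mathbb E\int_0^\zeta\mathbf 1\{X_t\notin\mathcal U\}\,dt\le N^CR^{-1/2}. \tag{3.7}
$$

*The case $r=1$.* Itô's formula for $\psi(X^1_t)$ and (3.6) give

$$
\mathbb E\int_0^\zeta\mathbf 1_{\mathcal A}(X^1_t)\,dt\ge N^{-C}\,\mathbb E\zeta-N^CR^{-1}\ge N^{-C}.
$$

By Lemma 3.3(b), every $y\in\mathcal U$ with $y^1\in\mathcal A$ lies in $\mathcal G$. Subtracting (3.7) proves the claim.

*The case $r\ge2$.* Constants may now depend on $N$ and $r$. We show that every $y\in\mathbb R^{Nd}$ is within distance $C$ of a ball of radius $c$ contained in $\mathcal G\cup\mathcal U^c$.

If $B_{\sqrt R}(y)\not\subset\mathcal D_*$, then $B_1(y)\subset\mathcal U^c$. Otherwise, move $y^1$ into $\mathcal A$ by a distance of at most $\ell_1$, and take $a,b$ from Lemma 3.3(b). Let $g(s)$ be the value of $\Sigma_b/R$ along the flow of $V_a/R$ from the resulting point. The flow has bounded speed. On any fixed interval $[0,s_0]$, for large $R$, we have $|g|\le C$ and $|g'(0)|\ge c$, with constants independent of $s_0$. Choose $s_0$ large in the Landau–Kolmogorov inequality

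$$
|g'(0)|\le C_r\Big(s_0^{-1}\sup_{[0,s_0]}|g|+s_0^{r-1}\sup_{[0,s_0]}|g^{(r)}|\Big).
$$

It follows that $|R^{-r-1}V_a^r\Sigma_b|\ge c$ at some point of this orbit. By (3.3), this function has a bounded gradient, which yields the required ball.

Now apply Lemma A.2 in $\mathbb R^{Nd}$ to the centers of these balls. The matrix $\Sigma^2/R^2$ is bounded and uniformly elliptic on $\mathcal D$. As above, Itô's formula shows that the expected time spent in $\mathcal G\cup\mathcal U^c$ before $\zeta$ is at least $c$. Subtract (3.7). ∎

The next lemma is a local form of the noncommutativity obstruction of Clark and Cameron [4].

**Lemma 3.5.** *Let $X$ and $\widetilde X$ start at $x\in\mathcal G$ and be driven by $W$ and $W^{(0)}$, respectively. With probability at least $\frac12$,*

$$
|X_h-x|\le1\qquad\text{and}\qquad h^{r+1}\le|X_h-\widetilde X_h|\le h^{1/4}.
$$

*Proof.* Outside an event of probability at most $R^Ch^{1/2}$, both solutions stay within $h^{1/4}/2$ of $x$ until time $h$. We may therefore multiply the coefficients by a smooth cutoff supported in $B_1(x)$ and equal to one on $B_{1/2}(x)$. Their derivatives up to any fixed order are then bounded by $R^C$.

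Let the letter $0$ denote time, and let $V_0$ be the Stratonovich drift. For a word $\omega=(\omega_1,\dots,\omega_k)$, let $S^\omega$ be the iterated Stratonovich integral over $[0,h]$, and put $V_\omega=V_{\omega_1}\cdots V_{\omega_k}$. Let $\operatorname{wt}(\omega)$ be the length of $\omega$, with zeros counted twice. The Stratonovich–Taylor formula [12, Sections 5.6 and 5.10] states that

$$
X_{h,b}=x_b+\sum_{1\le\operatorname{wt}(\omega)\le r+1}(V_\omega x_b)(x)\,S^\omega+\mathrm{Rem},\qquad\|\mathrm{Rem}\|_2\le R^Ch^{(r+2)/2}.
$$

Here $x_b$ also denotes the coordinate function, and $a,b$ are the indices from the definition of $\mathcal G$.

Subtract the same expansion for $\widetilde X$. Only words of length $r+1$ without zeros remain. The two signatures, that is, the two families of iterated integrals, agree up to length $r$. Their difference at length $r+1$ thus equals the difference of their logarithms, which is a Lie polynomial [6, Chapter 7]. Hence, by scaling,

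$$
X_{h,b}-\widetilde X_{h,b}=h^{(r+1)/2}J(\Lambda)+\mathrm{Rem}-\widetilde{\mathrm{Rem}},\qquad J(\Lambda)=\sum_\omega(V_\omega x_b)(x)\,\Lambda^\omega.
$$

Here $\Lambda$ lies in the space $\mathfrak L$ of homogeneous Lie polynomials of degree $r+1$ in the nonzero letters. Its law depends only on $Nd$ and $r$. It is the difference of two conditionally independent variables, each of which has a conditional density on $\mathfrak L$ by Lemma A.3. So $\Lambda$ has a density.

Since $V_ax_b=0$, the value of $J$ on $[a,[a,\dots,[a,b]\dots]]$ is $V_a^r\Sigma_b(x)$. The norm of $J$ on $\mathfrak L$ is therefore bounded below. A thin slab intersected with a fixed ball has small volume, so

$$
\mathbb P(|J(\Lambda)|\le c)\le\tfrac14
$$

for some $c=c(N,d,r)>0$.

For $r=1$ this constant does not depend on $N$. Indeed, $J(\Lambda)=\sum_{a'\ne b}\kappa_{a'}\Lambda^{a'b}$ for a vector $\kappa$ with $|\kappa|\ge1$. By rotation invariance, this has the law of $|\kappa|\Lambda^{ab}$. The variable $\Lambda^{ab}$ involves only two Brownian coordinates and their resampled bridges.

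Chebyshev's inequality for the remainders completes the proof. ∎

We now follow two solutions $X$ and $X+\delta$ driven by the same noise. Put

$$
H=F(x+\delta)-F(x),\qquad G=\Sigma(x+\delta)-\Sigma(x),\qquad\Gamma=|G|/|\delta|.
$$

The generator of the pair $(X,\delta)$ is

$$
\mathcal L=\mathcal L_0+F\cdot\nabla_x+H\cdot\nabla_\delta+\sum_b\Big(\Sigma_bG_b\,\partial_{x_b}\partial_{\delta_b}+\tfrac12G_b^2\,\partial_{\delta_b}^2\Big).
$$

If $B_1(x)\subset\mathcal D_*$ and $0<|\delta|\le1$, then (3.3) gives

$$
|H|/|\delta|+\Gamma\le N^CR. \tag{3.8}
$$

There is no matching pointwise lower bound on $\Gamma$, since the contributions of different particles can cancel. The next lemma shows that such a cancellation cannot last. In the spirit of Norris's lemma [16], it exploits that a process with large quadratic variation cannot remain small.

**Lemma 3.6.** *There are $\eta=N^{-C}$ and a $C^2$ function $\Phi$ such that, whenever $B_1(x)\subset\mathcal D_*$ and $0<|\delta|\le\eta$,*

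$$
|\Phi(x,\delta)|\le N^C,\qquad\mathcal L\Phi(x,\delta)\ge R^2-N^C(1+\Gamma^2).
$$

*Proof.* With $v=\delta/|\delta|$, set

$$
f_j=\frac{s_j(x+\delta)-s_j(x)}{R|\delta|}=\frac1R\int_0^1\partial_vs_j(x+u\delta)\,du.
$$

Then $|f_j|\le\Gamma/R$, and (3.3) gives $|\nabla_jf_j-R^{-1}\partial_v\nabla_js_j(x)|\le N^C|\delta|$. By Lemma 3.3(a), we can choose $\eta$ so that

$$
|\Sigma\nabla_xf_j|^2\ge N^{-C}R^2\qquad\text{if }x^j\in\mathcal A\text{ and }|v^j|^2\ge1/(2N). \tag{3.9}
$$

Take a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac12]$ and equals one on $[1,\infty)$. Put $\chi_j=\chi(N|v^j|^2)$, so that $\sum_j\chi_j\ge1$. Define

$$
\Phi_0=\sum_j\big(\chi_j\,\psi(x^j)+N^{C_1}f_j^2\big).
$$

By (3.6) and (3.9), a sufficiently large $C_1$ ensures that

$$
\chi_j\,\mathcal L_0[\psi(x^j)]+N^{C_1}|\Sigma\nabla_xf_j|^2\ge\chi_jN^{-C}R^2\qquad\text{for every }j.
$$

Furthermore,

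$$
\mathcal L_0(f_j^2)=|\Sigma\nabla_xf_j|^2+2f_j\mathcal L_0f_j\ge|\Sigma\nabla_xf_j|^2-N^CR\Gamma.
$$

Thus $\mathcal L_0\Phi_0\ge N^{-C}R^2-N^CR\Gamma$.

The integral formula for $f_j$ and (3.3) show that $|\nabla_x^k\nabla_\delta^l\Phi_0|\le N^C|\delta|^{-l}$ for $k+l\le2$. With (3.8), this gives $|(\mathcal L-\mathcal L_0)\Phi_0|\le N^CR(1+\Gamma)$. Multiplying $\Phi_0$ by a power of $N$, we obtain $\Phi$ with

$$
\mathcal L\Phi\ge2R^2-N^CR(1+\Gamma).
$$

Young's inequality finishes the proof. ∎

A large $\Gamma$ alone does not separate solutions: in one dimension, strong multiplicative noise brings them together. As for isotropic flows [1, 13], the number of independent noise directions decides the outcome. CBO always supplies at least two of nearly equal strength.

**Lemma 3.7.** *Let $X_0=x$ with $B_{\sqrt R}(x)\subset\mathcal D_*$, and let $h^{r+1}\le|\delta_0|\le h^{1/4}$. Then*

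$$
\mathbb E|\delta_u|\ge e^{-\lambda u}\eta/16\qquad\text{for all }u\ge\tau:=R^{-3/2}.
$$

*Proof.* Put $L=\log(\eta/|\delta_0|)$, so that $\log100\le L\le(r+1)R^{1/8}$. Let $U=L+\log(|\delta|/|\delta_0|)$. Thus $U_0=L$, and $U=2L$ means $|\delta|=\eta$. Let $\zeta$ be the first time at which $U\in\{0,2L\}$, or $|X_t-x|=\sqrt R/2$, or $t=\tau$. All pointwise estimates below are used up to $\zeta$.

*Step 1: $U$ is almost a submartingale.* For every $b$ there is $b'\ne b$ with

$$
|G_{b'}|\ge|G_b|-2\sigma|\delta|. \tag{3.10}
$$

For isotropic noise and $d\ge2$, take another coordinate of the same particle. For anisotropic noise, take the same coordinate of another particle and use $G_{(i,k)}-G_{(j,k)}=\sigma(\delta^i_k-\delta^j_k)$. For isotropic noise and $d=1$, the entries of $G$ equal the anisotropic ones up to sign, because no $\xi^i$ vanishes between $X$ and $X+\delta$.

Let $\gamma=|G\delta|/|\delta|^2\le\max_b|G_b|/|\delta|$. Applying (3.10) to a largest entry gives $\Gamma^2\ge2\gamma^2-4\sigma\Gamma$. By (3.8),

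$$
\mathcal LU=\frac{\delta\cdot H}{|\delta|^2}+\frac{\Gamma^2}2-\gamma^2\ge-N^CR. \tag{3.11}
$$

*Step 2: the separation reaches $\eta$.* We have $\mathcal L(U^2)=2U\mathcal LU+\gamma^2$ and $0\le U\le2L$. Hence

$$
\mathcal L(U+U^2)\ge\tfrac12\Gamma^2-N^CRL.
$$

Dynkin's formula yields $\mathbb E\int_0^\zeta\Gamma^2dt\le CL^2$. Applying it also to $\Phi$ from Lemma 3.6 gives $R^2\,\mathbb E\zeta\le N^CL^2$. Therefore

$$
\mathbb P(\zeta=\tau)\le\mathbb E\zeta/\tau\le N^CR^{-1/4}.
$$

Since $\mathbb E|X_\zeta-x|^2\le N^CR^2\tau$, we also have

$$
\mathbb P(|X_\zeta-x|=\sqrt R/2)\le N^CR^{-1/2}.
$$

By (3.11), $\mathbb EU_\zeta\ge L-1\ge3L/4$, so $\mathbb P(U_\zeta>0)\ge\frac38$. Removing the two unlikely events leaves

$$
\mathbb P(|\delta_\zeta|=\eta)\ge\tfrac14.
$$

*Step 3: the separation persists.* Let $\Pi$ be the orthogonal projection of $\mathbb R^{Nd}$ that subtracts the mean of the $N$ particles. Write $\delta_\zeta=M+Q$, where $M=\int_0^\zeta G\,dW$ and

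$$
|Q|\le|\delta_0|+N^CR\eta\tau\le\eta/50.
$$

By Step 2, $\|\delta_\zeta\|_2\ge\eta/2$, so $\|M\|_2\ge0.48\,\eta$. The matrix $G$ is diagonal, and every diagonal entry of $\Pi$ equals $1-1/N$. Itô's isometry therefore gives $\|\Pi M\|_2^2=(1-1/N)\|M\|_2^2$. It follows that $\|\Pi\delta_\zeta\|_2\ge\eta/4$. Since $|\Pi\delta_\zeta|\le\eta$, we obtain $\mathbb E|\Pi\delta_\zeta|\ge\eta/16$.

Finally, $\Pi F(y)=-\lambda\Pi y$ for all $y\in\mathbb R^{Nd}$. Thus $e^{\lambda t}\Pi\delta_t$ is a square integrable martingale, and optional stopping gives $e^{\lambda u}\,\mathbb E|\delta_u|\ge\mathbb E|\Pi\delta_\zeta|$. ∎

*Proof of Theorem 2.4.* Let $t\le3T/4$. The solutions $X$ and $X^{(t)}$ agree up to time $t$, and their noises have the same increments after $t+h$. On $\{X_t\in\mathcal G\}$, apply Lemma 3.5 on $[t,t+h]$ and Lemma 3.7 on $[t+h,T]$. By the Markov property,

$$
\mathbb E\big|X_T-X_T^{(t)}\big|\ge\frac{e^{-\lambda T}\eta}{32}\,\mathbb P(X_t\in\mathcal G).
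$$

By exchangeability, the left side is at most $N\,\mathbb E|X^1_T-X_T^{(t),1}|$. Lemmas 3.2 and 3.4 give

$$
\int_0^{3T/4}\mathbb P(X_t\in\mathcal G)\,dt\ge N^{-C}\Psi_C(R).
$$

Since $R\ge N$, the powers of $N$ are absorbed by increasing the constant in $\Psi_C$. ∎

**Remark 3.8.** Configurations in $\mathcal T$ have empirical second moment at least $cR^2/N$. The error therefore arises on the kind of event that the localizations in [2, 5, 7] set aside. Theorem 2.4 shows that no sharper stability estimate can remove its contribution.

## 4 Conclusion

Under Assumptions 2.1 and 2.2, which include the Ackley function with Gaussian or uniform initialization, the CBO system with fixed $N\ge2$ cannot be approximated with positive strong order by methods of bounded depth. For the Euler–Maruyama scheme, we determined the remainder jointly in $N$ and $K$, up to a constant in the exponent. This identifies the scale of the swarm size at which a polynomial rate appears.

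We have not determined the optimal constant, or its dependence on $N$ for depth $r\ge2$. Objectives with quadratic growth are not covered, because the proof needs a distant particle to retain a weight of order $1/N$.

## Appendix A. Technical auxiliary results

Estimates of the following type appear in [2, 7]. We need their explicit dependence on $\|x\|$ and $p$.

**Lemma A.1.** *Under A1, for any number of particles,*

$$
|m(x)|\le\Theta\|x\|,\qquad|m(x)-m(y)|\le C(1+\|x\|)\|x-y\|.
$$

*Moreover, for $p\ge2$ and with $C$ independent of $p$,*

$$
b_p:=\max\Big\{\Big\|\sup_{t\le T}|X^1_t|\Big\|_p,\ \Big\|\sup_{t\le T}|\widehat X^1_t|\Big\|_p\Big\}\le e^{Cp}\|X_0^1\|_p.
$$

*Proof.* The first bound follows from $w_i\le\Theta/N$. For the second, write

$$
m(y)-m(x)=\sum_iw_i(y)(y^i-x^i)+\sum_i\big(w_i(y)-w_i(x)\big)x^i.
$$

Then use $|w_i(y)-w_i(x)|\le CN^{-1}(|y^i-x^i|+\|y-x\|)$ and Cauchy–Schwarz.

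For either process, let $b(t)$ be the $L^p$ norm of the supremum up to time $t$, after the usual localization. The Burkholder–Davis–Gundy inequality holds with constant $C\sqrt p$. With exchangeability and Minkowski's inequality, it gives $b(t)^2\le3b(0)^2+Cp\int_0^tb(s)^2ds$. Apply Grönwall's inequality. ∎

The next lemma uses the classical radial barrier for elliptic operators in nondivergence form.

**Lemma A.2.** *Let $\mathcal Y\subset\mathbb R^n$ meet every ball of radius $\ell$. Let $\vartheta>0$ and $0<\varrho\le\frac12$. There is $\psi$ with $\|\psi\|_{C^2}\le\varrho^{-C(n,\ell,\vartheta)}$ such that*

$$
\operatorname{tr}\big(A\nabla^2\psi(y)\big)\ge\operatorname{tr}A
$$

*whenever $\operatorname{dist}(y,\mathcal Y)\ge\varrho$ and $A$ is positive definite with $A\ge\vartheta(\operatorname{tr}A)I_n$.*

*Proof.* Take a maximal $1$-separated subset $\mathcal Y'\subset\mathcal Y$. It meets every ball of radius $\ell+1$. Choose $p>n$ with $(p+2)\vartheta\ge2$. Then

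$$
\operatorname{tr}\big(A\nabla^2|y|^{-p}\big)=p|y|^{-p-2}\Big((p+2)\frac{y\cdot Ay}{|y|^2}-\operatorname{tr}A\Big)\ge|y|^{-p-2}\operatorname{tr}A.
$$

Fix a smooth $\varphi$ that equals $|y|^{-p}$ for $|y|\ge1$, and put

$$
\psi(y)=(\ell+1)^{p+2}\varrho^{-p}\sum_{z\in\mathcal Y'}\varphi\Big(\frac{y-z}\varrho\Big).
$$

Separation and $p>n$ give the $C^2$ bound. At distance at least $\varrho$ from $\mathcal Y$, every summand contributes nonnegatively to the trace, and the nearest one contributes at least $\operatorname{tr}A$. ∎

**Lemma A.3.** *Consider the logarithm of the Stratonovich signature of $(t,W_t)$ over $[0,1]$, truncated at a fixed length. Its coordinates in the free nilpotent Lie algebra, apart from the coordinate of the single letter $0$, have a joint density.*

*Proof.* We use Hörmander's theorem [9]: an operator $\pm E_0+\frac12\sum_aE_a^2$ is hypoelliptic if the Lie algebra generated by $E_0$ and the $E_a$ spans every tangent space.

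The truncated signature $g_t$ is a diffusion on the free nilpotent group. Its generator has the above form, with the left-invariant fields of the letters. These fields generate the Lie algebra and preserve Haar measure. The coordinate of the letter $0$ in $g_t$ equals $t$, so the measure $\int_0^\infty\operatorname{Law}(g_t)\,dt$ is locally finite. It solves the adjoint equation away from the identity, and therefore has a smooth density there. Disintegrating along the time coordinate proves the claim for almost every $t$. Brownian scaling gives it for $t=1$. ∎

## Appendix B. Constants appearing in the manuscript

The parameters of the lower bound are chosen in the following order.

| Parameter | Where it is fixed | Size |
|---|---|---|
| $\Theta,a_0,\varepsilon,\theta$ | (1.6), (3.1), Lemma 3.1 | independent of $N,K,R$ |
| $\varrho$ | Lemma 3.3 | $N^{-C}$ |
| $\eta$ | Lemma 3.6 | $N^{-C}$ |
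| $C_*$ | Theorem 2.4 | independent of $K,R$, and of $N$ if $r=1$ |
| $R$ | proof of Theorem 1.1 | $(N\log K)^{C'}$ |
| $h$ | Theorem 2.4 | $\exp(-R^{1/8})$ |
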